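\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\sq}{\mathfrak{s}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\av}[1]{\langle\!\langle #1 \rangle\!\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
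\title{On the Lipschitz stability of uniformly elliptic H\"older diffusions on the space of continuous functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stochastic differential equation on $[0,T]\times\R^d$ whose coefficients are bounded and $\alpha$-H\"older for the parabolic distance, $0<\alpha<1$, and whose diffusion matrix is uniformly elliptic. We prove that a continuous adapted process which solves the equation up to a residual $Z$ can be coupled with an exact weak solution so that their uniform distance is bounded in $L^p$, $1\le p<\infty$, by a constant times the $r$-variation of $Z$. This holds for $1\le r<2/(1-\alpha)$ and can fail for $r>2/(1-\alpha)$. In particular the linear stability estimate of It\^o's Lipschitz theory survives, in law, for every H\"older exponent. It bounds the Wasserstein distance on path space in terms of the generators, even when the relative entropy is infinite. For such coefficients we deduce the optimal path-space rate of the Euler scheme, and Sznitman's pathwise bound on finite-size effects when the drift and the noise are Lipschitz in the empirical measure.
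\end{abstract}

\section{Introduction}

In this paper we bound the distance between two measures on $C([0,T];\R^d)$: the law $P$ of the solution to a stochastic differential equation (SDE), and the law $\mu$ of a process which solves that SDE only approximately. Approximate solutions arise from numerical schemes, from misspecified models, and as the particles of a large interacting system. When the coefficients are Lipschitz, one drives the exact and the approximate solution with the same Brownian motion, and Gronwall's lemma shows that their distance is at most proportional to the error in the equation \cite[Chapter V]{protter}. Much of quantitative stochastic analysis rests on this estimate, including the coupling proof of propagation of chaos \cite{sznitman}.

Without the Lipschitz condition an elliptic SDE still has a unique weak solution if its coefficients are bounded and continuous \cite{sv}, but it need not have a strong one \cite{barlow}. MacLaurin and Faugeras \cite{mf} compare $\mu$ with such a weak solution $P$. They decompose the relative entropy $R(\mu||P)$ along partitions of $[0,T]$ and express it through the generator of $P$, with numerical work and finite-size effects in view. They also show that $R(\mu||P)$ is infinite unless the two diffusion matrices agree. This typically excludes the law of an Euler scheme, and that of a particle whose noise depends on the empirical measure. One is led to ask whether the discrepancy between the generators still controls a distance between the laws of the paths, and whether it does so linearly.

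For H\"older coefficients a great deal is known about marginals. See \cite{mp} for the Euler scheme, \cite{kkm} for perturbations of the coefficients and \cite{cdrf} for particle systems. Less is known about whole paths. There are strong rates in dimension one for exponents $\alpha\ge 1/2$ \cite{gr}, and generalized couplings give bounds of H\"older type for $\alpha>1/2$ \cite{ks}. Linear bounds for perturbations of the drift take the form of Talagrand's inequality. It is proved in \cite{dgw,pal,bmt,syz,bl} for diffusion coefficients with Lipschitz or Sobolev regularity.

We prove a linear bound on path space in every dimension and for every H\"older exponent $\alpha\in(0,1)$, assuming bounded coefficients and uniform ellipticity. The error in the equation may be any continuous adapted process, measured in $r$-variation with $r<2/(1-\alpha)$. This range cannot be enlarged, except possibly by its endpoint, which we do not settle. It always contains some $r>2$, so martingale errors are allowed. The couplings that we construct anticipate the future, and in general they must.

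The proof borrows several ideas. Coupling through dyadic midpoints goes back to \cite{kmt}, and diffusion bridges were used for the smooth one-dimensional Euler scheme in \cite{ajk}. We merge couplings in the manner of the stochastic sewing lemma \cite{le}, and we pass from gradient bounds to couplings by Kuwada's duality \cite{kuwada}. We also use the improved regularity of solutions to double-divergence equations at their zeros, found in the elliptic case in \cite{lps}.

\section{Outline of Main Result}

We write $\T=C([0,T];\R^d)$, and $\norm{\cdot}$ for the supremum norm of a path on any interval. Vectors and matrices carry the Euclidean norm $|\cdot|$. For a random variable $V$, $\norm{V}_p$ is the $L^p$ norm of $|V|$, or of $\norm{V}$ if $V$ is a path. The Wasserstein distance $\W_p(\mu,\nu)\in[0,\infty]$ is the infimum of $\norm{V-V'}_p$ over all couplings of $V\sim\mu$ and $V'\sim\nu$. The $r$-variation of $z\in\T$ is
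\[
[z]_r=\sup_{0=t_0<\dots<t_m=T}\Big(\sum_j|z_{t_{j+1}}-z_{t_j}|^r\Big)^{1/r}.
\]

The reference diffusion has generator
\[
\Ll_tf=\frac12\sum_{j,k}a^{jk}(t,x)\,\partial_{jk}f+\sum_jb^j(t,x)\,\partial_jf ,
\]
with $a$ symmetric. We assume that for some $\alpha\in(0,1)$ and $\Lambda\ge1$,
\begin{equation}\tag{H}\label{H}
\begin{gathered}
\Lambda^{-1}\mathrm{Id}\le a\le\Lambda\,\mathrm{Id},\qquad |b|\le\Lambda,\\
|a(t,x)-a(s,y)|+|b(t,x)-b(s,y)|\le\Lambda\big(|t-s|^{1/2}+|x-y|\big)^\alpha .
\end{gathered}
\end{equation}
Its law when started from $x$ at time $s$ is $P_{s,x}$.

\begin{definition}
Let $W$ be a $d$-dimensional Brownian motion for a filtration $(\G_t)$, and let $Y$ be continuous and adapted. The \emph{residual} of $(Y,W)$ is
\[
Z_t=Y_t-Y_0-\int_0^tb(u,Y_u)\,du-\int_0^t\sqrt a(u,Y_u)\,dW_u .
\]
\end{definition}

We state the main result for $N$ processes at once, because interacting systems require this.

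\begin{theorem}\label{thm:main}
Assume \eqref{H}, and let $1\le p<\infty$ and $1\le r<2/(1-\alpha)$. Let $(W^1,\dots,W^N)$ be an $Nd$-dimensional $(\G_t)$-Brownian motion, let $Y^1,\dots,Y^N$ be continuous and adapted, and let $Z^i$ be the residual of $(Y^i,W^i)$. On an extension of the probability space there are $X^1,\dots,X^N\in\T$ whose conditional law given $(Y^1_0,\dots,Y^N_0)$ is $\bigotimes_iP_{0,Y^i_0}$, and such that
\begin{equation}\label{eq:main}
\Exp\Big[\sup_{t\le T}|X^i_t-Y^i_t|^p\Big]\le C\,\Exp\big[[Z^i]_r^p\big],\qquad 1\le i\le N .
\end{equation}
The constant $C$ depends only on $d,\alpha,\Lambda,p,r$ and an upper bound for $T$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\alpha\in(0,1)$, $d=1$ and $b=0$. There are a time-independent $a$ satisfying \eqref{H} and processes $Y^{(k)}$ started from $0$, with laws $\mu^{(k)}$ and residuals $Z^{(k)}$, such that for all $r>2/(1-\alpha)$ and $1\le p<\infty$,
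\[
\W_1(\mu^{(k)},P_{0,0})\big/\norm{[Z^{(k)}]_r}_p\longrightarrow\infty .
\]
\end{theorem}

Section \ref{sec:prelim} collects classical facts. Section \ref{sec:dyadic} proves both theorems, using an estimate on the dependence of $P_{s,x}$ on $x$ which is established in the Appendix. In Section \ref{sec:cor} we derive the bound in terms of generators, apply it to Euler schemes and interacting diffusions, and compare it with the entropy formula.

\section{Preliminaries}\label{sec:prelim}

The letters $C,c$ denote positive constants which may change from line to line. If $a'\ge0$, then $\Delta=\sqrt{a'}-\sqrt a$ satisfies $\sqrt{a'}\Delta+\Delta\sqrt a=a'-a$. Taking the inner product with $\Delta$ gives
\begin{equation}\label{eq:root}
|\sqrt{a'}-\sqrt a|\le\Lambda^{1/2}|a'-a| .
\end{equation}

We use the following consequences of \eqref{H}. The laws $P_{s,x}$ form a strong Markov family. They are weakly continuous in $x$ and under uniform convergence of the coefficients \cite[Chapters 7 and 11]{sv}. With $(\F_t)$ the canonical filtration and $\tau=t-s\le T$, the increments satisfy
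\begin{equation}\label{eq:tail}
P_{0,x}\big(|X_t-X_s|>\lambda\sqrt\tau\ \big|\ \F_s\big)\le Ce^{-c\lambda^2}.
\end{equation}
There is a continuous transition density $\Gamma(s,x;t,y)$, given by Levi's parametrix series, and \cite[Chapter 1]{friedman}
\begin{equation}\label{eq:gauss}
\Gamma+\sqrt\tau\,|\nabla_x\Gamma|\le C\tau^{-d/2}e^{-c|y-x|^2/\tau}.
\end{equation}
If $u$ is smooth on $[s,s+\rho^2]\times\overline B(x,\rho)$ and $\rho\le1$, the interior $L^p$ estimates \cite[Chapter VII]{lieberman} and Sobolev's embedding give, with suprema over this cylinder,
\begin{equation}\label{eq:interior}
|\nabla u(s,x)|\le C\big(\rho^{-1}\sup|u|+\rho\sup|(\partial_t+\Ll_t)u|\big).
\end{equation}

Besides the Burkholder--Davis--Gundy (BDG) inequalities we need two martingale inequalities. If $\zeta_j\ge0$ is adapted to $(\F_j)$, then \cite{burkholder}
\begin{equation}\label{eq:rosenthal}
\Exp\Big(\sum_j\zeta_j\Big)^\theta\le C_\theta\,\Exp\Big(\sum_j\Exp[\zeta_j|\F_{j-1}]\Big)^\theta+C_\theta\mathbf 1_{\theta>1}\sum_j\Exp\zeta_j^\theta,\qquad\theta>0 .
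\end{equation}
If $M$ is a continuous local martingale and $r>2$, L\'epingle's inequality \cite[Chapter 14]{fv} states that
\begin{equation}\label{eq:lepingle}
\norm{[M]_r}_p\le C\norm{(\operatorname{tr}\langle M\rangle_T)^{1/2}}_p .
\end{equation}

For $I=[s,t]\subseteq[0,T]$, let $\hat P_{I,x}$ be the law of $(X_u-x)_{u\in I}$ under $P_{s,x}$, and let $m_I(x)=\Exp^{P_{s,x}}[X_t-x]$. Let $G_{I,x}$ be the law of the Gaussian path $b(s,x)(u-s)+\sqrt a(s,x)(W_u-W_s)$, $u\in I$.

\begin{lemma}\label{lem:onestep}
With $h=t-s$ and $1\le p<\infty$,
\begin{gather*}
\W_p(\hat P_{I,x},G_{I,x})\le Ch^{(1+\alpha)/2},\qquad|m_I(x)-hb(s,x)|\le Ch^{1+\alpha/2},\\
|m_I(x)-m_I(y)|\le Ch^{(1+\alpha)/2}|x-y| .
\end{gather*}
\end{lemma}
\begin{proof}
For the first two bounds, drive the Gaussian path with the Brownian motion of a weak solution and use \eqref{H}, \eqref{eq:root}, \eqref{eq:tail} and BDG. For the third, note that $\int\nabla_x\Gamma\,dz=0$, so that
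\[
\nabla m_I(x)=\int_s^t\!\!\int\big(b(u,z)-b(u,x)\big)\otimes\nabla_x\Gamma(s,x;u,z)\,dz\,du .
\]
By \eqref{eq:gauss} the inner integral is at most $C(u-s)^{(\alpha-1)/2}$.
\end{proof}

Finally, suppose that two laws $\nu,\nu'$ on a Polish space depend measurably on a parameter. An optimal coupling can be chosen measurably \cite[Corollary 5.22]{villani}. Disintegrating it gives a map $\Psi$, measurable jointly with the parameter, such that $(V,\Psi(V,U))$ is an optimal coupling whenever $V\sim\nu$ and $U$ is an independent uniform variable. We call $\Psi(V,U)$ the \emph{transfer of $V$ from $\nu$ to $\nu'$ using $U$}.

\section{The Distance $\W_p(\cdot,P)$ using Dyadic Partitions}\label{sec:dyadic}

The analytic input is that, over a short time, a change of starting point acts on the whole path almost as a translation. The proof is in the Appendix.

\begin{theorem}\label{thm:translate}
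Assume \eqref{H}, and let $1\le p<\infty$ and $0<\gamma<\alpha/2$. For all intervals $I\subseteq[0,T]$ and all $x,y\in\R^d$,
\[
\W_p(\hat P_{I,x},\hat P_{I,y})\le C|I|^\gamma|x-y| .
\]
\end{theorem}

Since $\gamma<1/2$, this estimate cannot be iterated from left to right along a fine partition without the constants blowing up. We instead build exact solutions on small intervals and merge them in pairs. The loss then occurs once for each dyadic level.

We work in the setting of Theorem \ref{thm:main}. Since $[Z]_r$ decreases in $r$, we may assume that $r\ge2$. Fix $\gamma$ with $\frac12-\frac1r<\gamma<\frac\alpha2$. Put $\bar p=\max(p,2)$; all transfers below are optimal for $\W_{\bar p}$. Let $\D_n$ be the set of dyadic subintervals of $[0,T]$ of length $2^{-n}T$, and fix a finest level $L$. Take independent uniform variables $U^i_I$, for $i\le N$ and $I\in\D_0\cup\dots\cup\D_L$, independent of $\G_T$. Then $(W^1,\dots,W^N)$ is still a Brownian motion for
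\[
\Hh_t=\G_t\vee\sigma\big(U^i_I: i\le N,\ I\subseteq[0,t]\big).
\]
For each $i$, which we drop from the notation, we define a path $X^I$ on each interval $I=[s,t]$, together with an error $E^I$.

If $I\in\D_L$, let $G^I_\tau=b(s,Y_s)(\tau-s)+\sqrt a(s,Y_s)(W_\tau-W_s)$. Let $X^I-Y_s$ be the transfer of $G^I$ from $G_{I,Y_s}$ to $\hat P_{I,Y_s}$ using $U_I$, and put
\[
E^I_\tau=X^I_\tau-Y_\tau+Z_\tau-Z_s,\qquad\tau\in I .
\]

If $I\in\D_n$ with $n<L$, let $I^-=[s,u]$ and $I^+=[u,t]$ be its halves, and put $x=Y_u$ and $x'=X^{I^-}_u$. Let $V$ be the transfer of $X^{I^+}-x$ from $\hat P_{I^+,x}$ to $\hat P_{I^+,x'}$ using $U_I$. Define $X^I=X^{I^-}$ on $I^-$ and $X^I=x'+V$ on $I^+$, and put
\[
E^I_\tau=V_\tau-(X^{I^+}_\tau-x),\qquad\tau\in I^+ .
\]

Each $E^I$ starts from $0$. We extend it to $[0,T]$ by zero to the left and by its final value to the right.

\begin{lemma}\label{lem:law}
Let $I=[s,t]\in\D_n$, $n\le L$. Given $\Hh_s$, the paths $X^{I,1},\dots,X^{I,N}$ are independent, with laws $P_{s,Y^i_s}$ restricted to $I$. Moreover
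\begin{equation}\label{eq:telescope}
X^I_\tau-Y_\tau=-(Z_\tau-Z_s)+\sum_{J\subseteq I}E^J_\tau,\qquad\tau\in I,
\end{equation}
where $J$ runs over $\D_n\cup\dots\cup\D_L$.
\end{lemma}
\begin{proof}
We use downward induction on $n$. For $n=L$ the variables $G^{I,i}$ and $U^i_I$ are all independent given $\Hh_s$, and $G^{I,i}$ has conditional law $G_{I,Y_s^i}$. This gives the law, and \eqref{eq:telescope} is the definition of $E^I$.

Let $n<L$. By construction, $X^J$ is a function of $(Y,W)$ restricted to $J$ and of the $U_{J'}$ with $J'\subseteq J$. Hence $X^{I^-}$, $x$ and $x'$ are $\Hh_u$-measurable, and the $U^i_I$ are independent of $\Hh_u$ and the $X^{I^+,i}$ jointly. By induction, given $\Hh_u$, the pairs $(X^{I^+}-x,V)$ for the different $i$ are independent optimal couplings of $\hat P_{I^+,x}$ and $\hat P_{I^+,x'}$. The law of $X^I$ now follows from the induction hypothesis for $I^-$ and the Markov property. For $\tau\in I^+$ we have
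\[
X^I_\tau-Y_\tau=(X^{I^-}_u-Y_u)+(X^{I^+}_\tau-Y_\tau)+E^I_\tau ,
\]
which gives \eqref{eq:telescope}. For $\tau\in I^-$ it is the induction hypothesis.
\end{proof}

For $I=[s,t]$ put $\xi_I=X^I_t-Y_t$. For a process $V$ on $[0,T]$ define
\[
\sq_n(V)=\Big\|\Big(\sum_{[s,t]\in\D_n}|V_t-V_s|^2\Big)^{1/2}\Big\|_p ,
\]
and let
\[
v_n=\Big\|\Big(\sum_{I\in\D_n}|\xi_I|^2\Big)^{1/2}\Big\|_p,\qquad\Ee^k=\sum_{J\in\D_k}E^J .
\]

\begin{lemma}\label{lem:errors}
There are numbers $\delta_L\to0$ such that
\[
\norm{\Ee^k}_p+\max_{n\le k}\sq_n(\Ee^k)\le
\begin{cases}C2^{-k\gamma}v_{k+1},&k<L,\\ \delta_L,&k=L.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $k<L$, and assume $v_{k+1}<\infty$. Let $J_1,J_2,\dots$ be the intervals of $\D_k$ from left to right, with midpoints $u_j$; put $u_{2^k+1}=T$. Then $E^{J_j}$ is $\Hh_{u_{j+1}}$-measurable. Write $\bar e_j=\Exp[E^{J_j}_T|\Hh_{u_j}]$. In the construction on $J_j$ we have $x'-x=\xi_{J_j^-}$ and $\bar e_j=m_{J_j^+}(x')-m_{J_j^+}(x)$. Theorem \ref{thm:translate} and Lemma \ref{lem:onestep} therefore give
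\begin{equation}\label{eq:cond}
\Exp\big[\norm{E^{J_j}}^{\bar p}\,\big|\,\Hh_{u_j}\big]^{1/\bar p}\le C2^{-k\gamma}|\xi_{J_j^-}|,\qquad|\bar e_j|\le C2^{-k(\gamma+1/2)}|\xi_{J_j^-}| .
\end{equation}
Apply \eqref{eq:rosenthal} with $\theta=p/2$ to the first bound, recalling that $\sum|\xi|^p\le(\sum|\xi|^2)^{p/2}$ if $p>2$. Apply the Cauchy--Schwarz inequality to the second. We find that
\[
\Big\|\Big(\sum_j\norm{E^{J_j}}^2\Big)^{1/2}\Big\|_p+\Big\|\sum_j|\bar e_j|\Big\|_p\le C2^{-k\gamma}v_{k+1}.
\]
By BDG, the maximum of the martingale $M_l=\sum_{j\le l}(E^{J_j}_T-\bar e_j)$ obeys the same bound. By the reverse BDG inequality, so does the square function of $M$ sampled at the multiples of $2^{k-n}$. This controls $\sq_n(\Ee^k)$. It also controls $\norm{\Ee^k}_p$, because
\[
\norm{\Ee^k}\le\max_l|M_l|+\sum_j|\bar e_j|+\max_j\norm{E^{J_j}} .
\]

For $k=L$, write $E^I$ as $X^I-Y_s-G^I$ plus a remainder. By Lemma \ref{lem:onestep}, the first terms satisfy \eqref{eq:cond} with left endpoints in place of midpoints and $2^{-L/2}$ in place of $|\xi|$. By the argument above they contribute at most $C2^{-L\gamma}$. The remainders add up to
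\[
\int_0^\cdot\big(b(\underline u,Y_{\underline u})-b(u,Y_u)\big)du+\int_0^\cdot\big(\sqrt a(\underline u,Y_{\underline u})-\sqrt a(u,Y_u)\big)dW_u ,
\]
where $\underline u$ is the last point of level $L$ before $u$. The integrands are bounded and tend to zero, since $Y$ is continuous. By BDG and dominated convergence this contribution tends to zero, uniformly in $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $S_n=\sum_{k=n}^{L-1}2^{-k\gamma}v_{k+1}$, so that $S_L=0$. Evaluating \eqref{eq:telescope} at right endpoints and using Lemma \ref{lem:errors}, we obtain $v_n\le\sq_n(Z)+CS_n+\delta_L$. Thus, for $1\le n\le L$,
\[
S_{n-1}\le\big(1+C2^{-(n-1)\gamma}\big)S_n+2^{-(n-1)\gamma}\big(\sq_n(Z)+\delta_L\big).
\]
The product of the factors $1+C2^{-n\gamma}$ converges, so $S_0\le C\sum_n2^{-n\gamma}\sq_n(Z)+C\delta_L$. By H\"older's inequality, $\sq_n(Z)\le2^{n(1/2-1/r)}\norm{[Z]_r}_p$. Our choice of $\gamma$ therefore gives $S_0\le C\norm{[Z]_r}_p+C\delta_L$.

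Take $X=X^{[0,T]}$. By Lemma \ref{lem:law}, $(X^1,\dots,X^N)$ has the required law. By \eqref{eq:telescope} and Lemma \ref{lem:errors},
\[
\norm{X-Y}_p\le\norm{Z}_p+CS_0+\delta_L\le C\norm{[Z]_r}_p+C\delta_L .
\]
The laws of $(X^i)_i$ and of $(Y^i)_i$ do not depend on $L$, so their joint laws are tight as $L\to\infty$. Any limit has the same two marginals, satisfies $X_0^i=Y_0^i$, and obeys \eqref{eq:main} by lower semicontinuity. It can be realised on an extension of the original space. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Let $\lambda_j=2^{-j^2}$ and define
\[
\frac1{a(x)}=w(x)=1+c_0\sum_{j\ge1}\lambda_j^\alpha\cos(x/\lambda_j),\qquad c_0\sum_{j\ge1}\lambda_j^\alpha=\frac12 .
\]
This lacunary series is $\alpha$-H\"older, so \eqref{H} holds. Fix $k$, and write $\lambda=\lambda_k$ and $\psi(x)=\lambda\sin(x/\lambda)$. Let $M$ be a weak solution of $dM=\sqrt a(M+\psi(M))\,dW$ with $M_0=0$. The process $Y=M+\psi(M)$ has residual $Z=\psi(M)$.

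Given $r>2/(1-\alpha)$, choose $r'\in(2,r)$ such that $\beta:=1-r'/r>\alpha$. Since $|Z_t-Z_s|^r\le(2\lambda)^{r-r'}|M_t-M_s|^{r'}$, inequality \eqref{eq:lepingle} gives $\norm{[Z]_r}_p\le C\lambda^\beta$.

Let $f''=w$ and $\tilde f''(x)=w(x+\psi(x))$, with $f,\tilde f$ and their first derivatives vanishing at $0$. If $X\sim P_{0,0}$, It\^o's formula gives $\Exp f(X_T)=T/2=\Exp\tilde f(M_T)$. The terms $j\ne k$ contribute to $\tilde f''-f''$ at most
\[
C\lambda\sum_{j<k}\lambda_j^{\alpha-1}+C\sum_{j>k}\lambda_j^\alpha=o(\lambda^\alpha).
\]
The term $j=k$ is $c_0\lambda^\alpha(\cos(u+\sin u)-\cos u)$, with $u=x/\lambda$. The bracket is periodic with mean $-\kappa$, where $\kappa=\frac1{2\pi}\int_0^{2\pi}\sin u\,\sin(\sin u)\,du>0$. Integrating twice,
\[
f(x)-\tilde f(x)=\tfrac12c_0\kappa\lambda^\alpha x^2+o(\lambda^\alpha)(1+x^2),
\]
uniformly in $x$. Now $2T/3\le\Exp M_T^2\le 2T$ and $|Y_T-M_T|\le\lambda$. Hence $\Exp f(Y_T)-\Exp f(X_T)\ge c\lambda^\alpha$ for large $k$.

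Choose $\theta\in(\alpha/\beta,1)$. We have $|f(y)-f(x)|\le C|x-y|^\theta(|x|+|y|)^{2-\theta}$, and every moment of $X_T$ and $Y_T$ is bounded in $k$. By H\"older's inequality, every coupling satisfies $(\Exp|X_T-Y_T|)^\theta\ge c\lambda^\alpha$. The ratio in the theorem is thus at least $c\lambda^{\alpha/\theta-\beta}$, which tends to infinity. \qed

\section{Some Corollaries}\label{sec:cor}

We first specialise to It\^o processes, and then to two families of them. Throughout, \eqref{H} holds, $1\le p<\infty$, and $P=\int P_{0,x}\,P_0(dx)$.

\begin{corollary}\label{cor:ito}
Let $\mu$ be the law of $Y_t=Y_0+\int_0^te_u\,du+M_t$, where $M$ is a continuous local martingale with $\langle M\rangle_t=\int_0^tc_u\,du$. Here $e$ and $c$ are progressively measurable, and $c$ may be degenerate. Then
\begin{multline*}
\W_p(\mu,P)\le C\,\W_p(\mu_0,P_0)+C\,\Big\|\int_0^T|e_t-b(t,Y_t)|\,dt\Big\|_p\\
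+C\,\Big\|\Big(\int_0^T|\sqrt{c_t}-\sqrt a(t,Y_t)|^2dt\Big)^{1/2}\Big\|_p .
\end{multline*}
In particular, if $P'$ is any solution of the martingale problem for bounded measurable coefficients $(a',b')$ with initial law $P_0$, then
\[
\W_p(P',P)\le C\big(\sup|a'-a|+\sup|b'-b|\big).
\]
\end{corollary}
\begin{proof}
After enlarging the space, $M=\int\sqrt c\,dW$ for a Brownian motion $W$ \cite[Section 4.5]{sv}. The residual is $\int(e-b)\,dt+\int(\sqrt c-\sqrt a)\,dW$. Apply Theorem \ref{thm:main} with $2<r<2/(1-\alpha)$, and then \eqref{eq:lepingle}. The initial law is changed from $\mu_0$ to $P_0$ by Theorem \ref{thm:translate} with $I=[0,T]$. The last statement follows from \eqref{eq:root}.
\end{proof}

\begin{corollary}
Let $\mu^n$ be the law of the Euler scheme
\[
dY_t=b(\underline t,Y_{\underline t})\,dt+\sqrt a(\underline t,Y_{\underline t})\,dW_t,\qquad\underline t=\tfrac Tn\lfloor nt/T\rfloor,\qquad Y_0\sim P_0 .
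\]
Then $\W_p(\mu^n,P)\le Cn^{-\alpha/2}$. This rate cannot be improved under \eqref{H}.
\end{corollary}
\begin{proof}
The integrands $e-b$ and $\sqrt c-\sqrt a$ in Corollary \ref{cor:ito} are $O(n^{-\alpha/2})$ in every $L^m$, uniformly in $t$. For optimality take $d=T=1$, $b=0$, $P_0=\delta_0$ and $a(t)=1+c_1\sum_{k\ge0}2^{-k\alpha/2}\cos(2\pi2^kt)$, with $c_1>0$ small. For $n=2^m$ the two terminal laws are centred Gaussians with variances $1$ and $1+c_1\sum_{k\ge m}2^{-k\alpha/2}$.
\end{proof}

We turn to finite-size effects. Let the coefficients also depend on a probability measure $m$ on $\R^d$ with finite second moment. Suppose that \eqref{H} holds for each $m$, with the same $\alpha$ and $\Lambda$, and that
\begin{equation}\label{eq:lipm}
|a(t,x,m)-a(t,x,m')|+|b(t,x,m)-b(t,x,m')|\le\Lambda\W_2(m,m').
\end{equation}
Let $(Y^1,\dots,Y^N)$ be a weak solution of
\[
dY^i_t=b(t,Y^i_t,\hat\mu^N_t)\,dt+\sqrt a(t,Y^i_t,\hat\mu^N_t)\,dW^i_t,\qquad\hat\mu^N_t=\frac1N\sum_j\delta_{Y^j_t},
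\]
with independent initial values of law $\nu$, where $\nu$ has finite second moment. The McKean--Vlasov equation is obtained by replacing $\hat\mu^N_t$ with the law of the solution at time $t$.

\begin{corollary}
Under these assumptions the McKean--Vlasov equation has a unique solution law $\bar P$. The particles can be coupled with independent $X^1,\dots,X^N\sim\bar P$ so that
\[
\max_i\Exp\Big[\sup_{t\le T}|Y^i_t-X^i_t|^2\Big]\le C\int_0^T\varepsilon_N(t)\,dt,\qquad
\varepsilon_N(t)=\Exp\,\W_2\Big(\frac1N\sum_j\delta_{X^j_t},\bar P_t\Big)^2 .
\]
Suppose in addition that $(a,b)(t,x,m)=\int k(t,x,y)\,m(dy)$, where $k$ satisfies \eqref{H} uniformly in $y$ and is uniformly Lipschitz in $y$. Then the bound may be replaced by $C/N$, with $C$ depending also on $\nu$.
\end{corollary}
Rates for $\varepsilon_N$, which involves only independent samples, are given in \cite{fg}.
\begin{proof}
Consider the flows $(m_t)$ with $m_0=\nu$ and $\W_2(m_s,m_t)\le(\Lambda\sqrt T+\sqrt{d\Lambda})|t-s|^{1/2}$. They form a complete space for the uniform $\W_2$ distance. For such a flow the coefficients $(a,b)(t,x,m_t)$ satisfy \eqref{H} with a fixed larger constant, and the marginals $\Theta(m)$ of their diffusion form a flow of the same kind. Corollary \ref{cor:ito} on $[0,t]$ gives
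\[
\W_2(\Theta(m)_t,\Theta(m')_t)^2\le C\int_0^t\W_2(m_u,m'_u)^2du .
\]
So an iterate of $\Theta$ is a contraction, which gives existence and uniqueness.

Now take $(a,b)(t,x,\bar P_t)$ as the reference coefficients, and let
\[
\varphi(t)=\max_i\Exp\big|(a,b)(t,Y^i_t,\hat\mu^N_t)-(a,b)(t,Y^i_t,\bar P_t)\big|^2 .
\]
Theorem \ref{thm:main} on $[0,t]$, with \eqref{eq:root} and \eqref{eq:lepingle}, provides independent $X^i\sim\bar P$ on $[0,t]$ such that
\begin{equation}\label{eq:chaos}
\max_i\Exp\sup_{u\le t}|Y^i_u-X^i_u|^2\le C\int_0^t\varphi .
\end{equation}
The coupling depends on $t$, but $\varphi$ does not depend on the coupling. Inserting the empirical measure of the $X^j_t$ and using \eqref{eq:lipm}, we get $\varphi(t)\le C\int_0^t\varphi+C\varepsilon_N(t)$. Gronwall's lemma and \eqref{eq:chaos} with $t=T$ give the first bound.

In the second case $\varepsilon_N(t)$ may be replaced by $N^{-1}\max_i\Exp|H(Y^i_t)|^2$, where
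\[
H(x)=N^{-1/2}\sum_j\big(k(t,x,X^j_t)-\Exp k(t,x,X^j_t)\big).
\]
Hoeffding's inequality gives $\norm{H(x)}_l\le C_l$ and $\norm{H(x)-H(x')}_l\le C_l|x-x'|^\alpha$ for all $l$. By Kolmogorov's criterion, the supremum of $|H|$ over a unit cube has uniformly bounded moments of all orders. Summing over cubes, $\sup_x|H(x)|(1+|x|)^{-1/2}$ is bounded in $L^4$. Hence $\Exp|H(Y^i_t)|^2\le C\norm{1+|Y^i_t|}_2\le C$.
\end{proof}

\subsection{Comparison with the Entropy Formula and with Adapted Couplings}

Let $P=P_{0,x}$. If $R(\mu||P)<\infty$, then $\mu$ is as in Corollary \ref{cor:ito} with $c_t=a(t,Y_t)$, and
\[
R(\mu||P)=\frac12\Exp\int_0^T\big|a^{-1/2}(t,Y_t)(e_t-b(t,Y_t))\big|^2dt ;
\]
see \cite{leonard} and \cite[Section 5]{mf}. The special case $c=a$, $p=2$ of Corollary \ref{cor:ito} thus yields Talagrand's inequality $\W_2(\mu,P)^2\le CR(\mu||P)$. The last term of that corollary covers the measures which are singular with respect to $P$ because $c\ne a$.

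The entropy formula requires only continuous coefficients, but our estimate needs more. Talagrand's inequality forces each marginal of $P$ to satisfy a Poincar\'e inequality \cite{ov}, and a singular measure on $\R$ with positive variance satisfies none. Fabes and Kenig \cite{fk} construct a bounded, continuous, uniformly positive $a(t,x)$ in dimension one whose diffusion has a singular marginal.

Nor can the coupling in Theorem \ref{thm:main} be taken adapted, as it is in the Lipschitz case \cite{bl}. Let $k:\R/\mathbb Z\to[1,2]^2$ parametrise a von Koch snowflake, so that $|k(u)-k(v)|$ is comparable to $\operatorname{dist}(u,v)^\alpha$ with $\alpha=\log3/\log4$. Take $d=2$, $b=0$ and $\sqrt a(x)=\operatorname{diag}k(x_1)$. Let $Y$ start from $0$ and have residual $Z_t=(\epsilon t,0)$. Suppose that $X\sim P_{0,0}$ and $Y-Z$ are martingales in a common filtration, and that $\norm{X-Y}_2\le C\epsilon$. The first coordinate of $Y_t-X_t$ has mean $\epsilon t$. For $t\ge T/2$ and small $\epsilon$, the Paley--Zygmund and Markov inequalities show that its modulus lies in $[\epsilon T/4,1/2]$ with probability at least $c$. The Kunita--Watanabe inequality then gives
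\[
C\epsilon^2\ge\Exp|Y_T-Z_T-X_T|^2\ge\Exp\int_0^T|\sqrt a(Y_t)-\sqrt a(X_t)|^2dt\ge c\epsilon^{2\alpha},
\]
which is false for small $\epsilon$.

\section{Appendix}

We prove Theorem \ref{thm:translate}. Rescaling a short interval to length one makes the H\"older constant small. We therefore let $\A(\eta)$ be the class of smooth coefficients on $\R\times\R^d$, with bounded derivatives of all orders, such that $\Lambda^{-1}\mathrm{Id}\le a\le\Lambda\,\mathrm{Id}$ and the other two bounds of \eqref{H} hold with $\eta$ in place of $\Lambda$. If $h\le1$, the process $h^{-1/2}X_{s+hu}$ has coefficients in $\A(\eta h^{\alpha/2})$. For smooth coefficients $\Gamma$ is smooth and positive, its derivatives have Gaussian bounds, and the derivative of the stochastic flow has all moments.

Constants below depend only on $d,\alpha,\Lambda$ and on the fixed parameters of each statement. They never depend on $\eta$ or on the derivatives of the coefficients. We always assume that $\eta$ is small enough in terms of the same quantities, and we write
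\[
\ell=\log(1/\eta),\qquad\rho=1/\ell .
\]

\subsection{Estimates on the Transition Density}

The density $\Gamma$ has no gradient bound in its forward variable which is uniform over $\A(\eta)$. The first lemma supplies one for ratios of densities. Let $Q_k=(-r_k^2,0]\times B(0,r_k)$, where $r_k=2^{-k}$.

\begin{lemma}\label{lem:zero}
Let $(a,b)\in\A(\eta)$ and $A=a(0,0)$. Let $v,w$ be smooth on $\overline{Q_0}$, with
\[
\partial_tv=\tfrac12\partial_{ij}(a^{ij}v)-\partial_i(b^iv),\qquad v(0,0)=0,\qquad\partial_tw=\tfrac12A^{ij}\partial_{ij}w .
\]
Then $|\nabla v(0,0)-\nabla w(0,0)|\le C\big(\sup|v-w|+\eta\sup|v|\big)$.
\end{lemma}
\begin{proof}
Let $\av f_k$ be the root mean square of $f$ over $Q_k$, and call solutions of the equation for $w$ caloric. If $f$ is caloric in $Q_k$, then
\begin{equation}\label{eq:caloric}
|f|+r_k|\nabla f|+r_k^2|\partial_tf|\le C\av f_k\quad\text{on }Q_{k+1}.
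\end{equation}
The number $M=\sup_k\av v_k/r_k$ is finite, since $v$ is smooth and vanishes at the origin. Let $e_k$ solve, on $(-r_k^2,0]\times\R^d$ and with zero initial data,
\[
\big(\partial_t-\tfrac12A^{ij}\partial_{ij}\big)e_k=\tfrac12\partial_{ij}\big((a-A)^{ij}v\mathbf 1_{Q_k}\big)-\partial_i\big(b^iv\mathbf 1_{Q_k}\big).
\]
By Plancherel's theorem, $\av{e_k}_k\le C\eta r_k^\alpha\av v_k\le C\eta Mr_k^{1+\alpha}$. The function $w_k=v-e_k$ is caloric in $Q_k$. Applying \eqref{eq:caloric} to $d_k=w_{k+1}-w_k=e_k-e_{k+1}$ gives
\begin{equation}\label{eq:dk}
|d_k|+r_k|\nabla d_k|+r_k^2|\partial_td_k|\le C\eta Mr_k^{1+\alpha}\quad\text{on }Q_{k+2}.
\end{equation}
Also $|w_k(0,0)|\le CMr_k\to0$, so summing over $k\ge n$ gives $|w_n(0,0)|\le C\eta Mr_n$. By \eqref{eq:caloric} and \eqref{eq:dk}, the oscillation of $w_n=w_0+\sum_{k<n}d_k$ over $Q_{n+1}$ is at most $Cr_n(\av v_0+\eta M)$. Hence $\av v_{n+1}\le Cr_n(\av v_0+\eta M)$ for all $n$. For small $\eta$ this yields $M\le C\sup|v|$.

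The function $w_k-\nabla v(0,0)\cdot y$ is caloric and has root mean square $o(r_k)$ on $Q_k$. Thus $\nabla w_k(0,0)\to\nabla v(0,0)$, and \eqref{eq:dk} gives $|\nabla(v-w_0)(0,0)|\le C\eta M$. It remains to apply \eqref{eq:caloric} to $w_0-w=v-w-e_0$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Fix $\kappa\ge1$. Let $(a,b)\in\A(\eta)$, $y_0\in\R^d$ and $A=a(1,y_0)$. Let $g(s,x;t,y)$ be the transition density for the constant coefficients $(A,0)$. For $0\le s<t\le1$ and $x,y\in\overline B(y_0,\kappa\ell)$,
\begin{align*}
|\Gamma-g|&\le C\eta\ell^4g&&\text{if }t-s\ge1/4,\\
|\nabla_x(\Gamma-g)|&\le C\eta\ell^5g&&\text{if }t-s\ge1/2 .
\end{align*}
\end{lemma}
\begin{proof}
Let $a'(t,x)=a(t,\Pi x)$, where $\Pi$ is the projection onto $\overline B(y_0,\ell^2)$. Let $\Gamma'$ be the density for $(a',b)$. The two diffusions agree until they leave this ball. The strong Markov property and \eqref{eq:gauss} thus give $|\Gamma-\Gamma'|\le Ce^{-c\ell^4}$ at the points considered. There $g\ge ce^{-C\ell^2}$, so it suffices to prove the first bound for $\Gamma'$.

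Put $\tau=t-s$. Let $\Gamma_0(s,x;t,y)$ be the centred Gaussian density with covariance $\tau a'(t,y)$, evaluated at $y-x$. Let $\bar g$ be the transition density for $((1+\ell^{-2})A,0)$. On $[0,1]\times\R^d$ we have $|a'-A|\le2\eta\ell^2$, so $a'\le(1+\ell^{-2}/2)A$. Hence, for all $x,y$ and $0\le s<t\le1$,
\[
\Gamma_0\le C\bar g,\qquad(1+|y-x|/\sqrt\tau)^3\,\Gamma_0\le C\ell^3\bar g .
\]
Levi's series reads $\Gamma'=\Gamma_0+\sum_{k\ge1}\Gamma_0*\Phi^{*k}$, where $*$ is composition of kernels in space and time, and
\[
\Phi=\tfrac12\big(a'(s,x)-a'(t,y)\big)^{ij}\partial_{x^ix^j}\Gamma_0+b(s,x)\cdot\nabla_x\Gamma_0 .
\]
The bounds above give $|\Phi|\le C\eta\ell^3\tau^{\alpha/2-1}\bar g$. Since $\bar g$ satisfies the Chapman--Kolmogorov equation, the series yields $|\Gamma'-\Gamma_0|\le C\eta\ell^3\bar g$. At the points considered, $\bar g\le Cg$ and $|\Gamma_0-g|\le C\eta\ell^4g$. This proves the first bound.

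On cylinders of radius $\rho$ about these points, $g$ varies by a bounded factor, $|\nabla g|\le C\ell g$ and $|\nabla^2g|\le C\ell^2g$. So $|(\partial_s+\Ll_s)(\Gamma-g)|\le C\eta\ell^3g$ there. The second bound follows from \eqref{eq:interior} and the first bound for $\kappa+1$.
\end{proof}

The density of $X_{1/2}$ given $X_0=x$ and $X_1=y$ is
\[
\pi(z|x,y)=\frac{\Gamma(0,x;\frac12,z)\,\Gamma(\frac12,z;1,y)}{\Gamma(0,x;1,y)} .
\]
The next lemma says that moving one endpoint moves the midpoint by nearly half as much.

\begin{lemma}\label{lem:bridge}
Let $(a,b)\in\A(\eta)$ and $|x-y|\le4\ell$. Let $f\in C^1(\R^d)$ be supported in $\overline B(\frac{x+y}2,2\ell)$. If $\nabla'$ denotes either $\nabla_x$ or $\nabla_y$, then
\[
\Big|\int f\,\nabla'\pi\,dz-\frac12\int\nabla f\,\pi\,dz\Big|\le C\eta\ell^5\int|\nabla f|\,\pi\,dz+Ce^{-\ell^2}\int|f|\,\pi\,dz .
\]
\end{lemma}
\begin{proof}
Let $B=B(\frac{x+y}2,\kappa_0\ell)$, with $\kappa_0\ge4$ to be chosen. Use Lemma \ref{lem:kernel} with $y_0=y$ and $\kappa=\kappa_0+5$. Both $B$ and $A=a(1,y)$ are held fixed when we differentiate. Define $\pi_0$ like $\pi$, with $g$ in place of $\Gamma$. It is Gaussian with mean $\frac{x+y}2$ and covariance $A/4$, so $\nabla'\pi_0=-\frac12\nabla_z\pi_0$.

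We claim that for $z\in B$,
\begin{equation}\label{eq:pi}
|\pi-\pi_0|\le C\eta\ell^4\pi_0,\qquad|\nabla'(\pi-\pi_0)|\le C\eta\ell^5\pi_0 .
\end{equation}
The first bound is immediate from Lemma \ref{lem:kernel}. Since $|\nabla'\log\pi_0|\le C\ell$, the second reduces to $|\nabla'\log(\pi/\pi_0)|\le C\eta\ell^5$. For $\nabla_x$ this again follows from Lemma \ref{lem:kernel}. For $\nabla_y$, note that $\nabla_y\log\pi=\nabla v(1,y)$, where
\[
v=\frac{\Gamma(\frac12,z;\cdot,\cdot)}{\Gamma(\frac12,z;1,y)}-\frac{\Gamma(0,x;\cdot,\cdot)}{\Gamma(0,x;1,y)}
\]
solves the forward equation and vanishes at $(1,y)$. Define $w$ in the same way from $g$. On $(1-\rho^2,1]\times B(y,\rho)$ we have $|v|\le C$ and $|v-w|\le C\eta\ell^4$. Lemma \ref{lem:zero}, rescaled to this cylinder, proves the claim.

Next we show that
\begin{equation}\label{eq:mass}
\Big|\int_B\nabla'\pi\,dz\Big|\le Ce^{-\ell^2}.
\end{equation}
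We have $\int_B\pi\,dz=1-(\Gamma_1/\Gamma)(0,x;1,y)$, where
\[
\Gamma_1(s,x';t,y')=\int_{B^c}\Gamma(s,x';\tfrac12,z)\,\Gamma(\tfrac12,z;t,y')\,dz .
\]
This solves the backward equation in $(s,x')$ and the forward equation in $(t,y')$. On the cylinders of radius $\rho$ at $(0,x)$ and $(1,y)$, \eqref{eq:gauss} gives $\Gamma_1\le Ce^{-c(\kappa_0-3)^2\ell^2}$, with $C,c$ independent of $\kappa_0$. On the other hand $\Gamma(0,x;1,y)\ge ce^{-8\Lambda\ell^2}$. We fix $\kappa_0$ so large that $\Gamma_1\le Ce^{-2\ell^2}\Gamma(0,x;1,y)$ on these cylinders. For $\nabla_x$, \eqref{eq:mass} now follows from \eqref{eq:interior} and $|\nabla_x\log\Gamma|\le C\ell$. For $\nabla_y$, it follows from Lemma \ref{lem:zero} with $w=0$ and $v=\Gamma_1-\lambda\Gamma$, where $\lambda=(\Gamma_1/\Gamma)(0,x;1,y)$.

Let $\bar f=\int f\pi_0$. Since $\int_B\nabla'\pi_0=0$ by symmetry, an integration by parts gives
\[
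\int f\,\nabla'\pi=\frac12\int\nabla f\,\pi_0+\int_B(f-\bar f)\,\nabla'(\pi-\pi_0)+\bar f\int_B\nabla'\pi .
\]
We conclude by \eqref{eq:pi}, \eqref{eq:mass} and the Gaussian inequality $\int|f-\bar f|\pi_0\le C\int|\nabla f|\pi_0$ \cite{pisier}.
\end{proof}

\begin{lemma}\label{lem:score}
Fix $1<m<\infty$. Let $(a,b)\in\A(\eta)$ and $S_t=\nabla_x\log\Gamma(0,x;t,X_t)$. Under $P_{0,x}$, $\norm{S_t}_m\le C\ell\,t^{-1/2}$ for $0<t\le1$.
\end{lemma}
\begin{proof}
By Bismut's formula \cite{el}, $B_m=\sup_{t\le1}\sqrt t\norm{S_t}_m$ is finite for every $m$, although that bound is not uniform over $\A(\eta)$. If $u\le u'$ and $H$ is a bounded function of the path after $u'$, then
\begin{equation}\label{eq:reverse}
\Exp[HS_u]=\nabla_x\Exp^{P_{0,x}}[H]=\Exp[HS_{u'}].
\end{equation}
Lemma \ref{lem:kernel}, rescaled, gives $|S_t|\le C\ell t^{-1/2}$ outside $\Omega'=\{|X_t-x|>\ell\sqrt t\}$.

Let $t_k=2^{-k}t$ and $\Omega_k=\{|X_{t_{k-1}}-X_{t_k}|>\frac16\ell2^{-k/4}\sqrt t\}$. These events, for $k\ge1$, cover $\Omega'$. By \eqref{eq:tail}, the probability of $\Omega_k$ given $\F_{t_k}$ is at most $\omega_k=C\exp(-c\ell^22^{k/2})$. Let $H$ be a bounded function of $X_t$ which vanishes outside $\Omega'$ and has norm at most one in the dual of $L^m$. Let $H_k$ be $H$ times the indicator of $\Omega_k\setminus\bigcup_{j<k}\Omega_j$. It depends on the path after $t_k$. By \eqref{eq:reverse}, for every $n$,
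\[
\Exp[H\cdot S_t]=\sum_{k\le n}\Exp[H_k\cdot S_{t_k}]+\sum_{k>n}\Exp[H_k\cdot S_{t_n}].
\]
The last sum is at most $B_{2m}t_n^{-1/2}\sum_{k>n}\omega_k^{1/(2m)}$, which tends to zero. Since $S_{t_k}$ is $\F_{t_k}$-measurable, the first is at most $B_mt^{-1/2}\sum_k2^{k/2}\omega_k^{1/m}\le\frac12B_mt^{-1/2}$. Hence $B_m\le C\ell+\frac12B_m$.
\end{proof}

\subsection{A Gradient Estimate on Path Space}

Consider functionals $F=f(X_{t_0},\dots,X_{t_k})$ with $s=t_0<\dots<t_k\le s+1$. We call $F$ cylindrical if $f$ is smooth and bounded together with its derivatives. Put
\[
|DF|=\sum_j|\nabla_jf|,\qquad\bar\nabla F=\sum_j\nabla_jf,\qquad\K(F)=\nabla_x\Exp^{P_{s,x}}[F]-\Exp^{P_{s,x}}[\bar\nabla F].
\]
The functional $\K$ is linear, and vanishes when the coefficients are constant.

\begin{proposition}\label{prop:gradient}
Fix $1<q<\infty$. If $(a,b)\in\A(\eta)$ and $F$ is cylindrical, then $|\K(F)|\le C\eta\ell^5\norm{DF}_q$, the norm being taken under $P_{s,x}$.
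\end{proposition}
\begin{proof}
Fix $1<q_1<q_2<q$. We first prove that
\begin{equation}\label{eq:defective}
|\K(F)|\le C\eta\ell^5\big(\norm{DF}_{q_1}+\norm F_{q_2}\big).
\end{equation}
We may take $s=0$. By differentiability of the flow both sides are continuous in the times $t_j$. So we may assume that $F$ is a function of the level-$L$ skeleton $(X_{j2^{-L}})_{0\le j\le2^L}$, for some $L\ge1$.

Put $\eta_n=\eta2^{-n\alpha/2}$ and $\ell_n=\log(1/\eta_n)$. Since $2^n\le\eta_n^{-2/\alpha}$, any quantity of the form $2^{Cn}\ell_ne^{-c\ell_n^2}$ is $O(\eta_n)$. Let $\vartheta:\R^d\to[0,1]$ be smooth, equal to one on $B(0,1)$ and supported in $B(0,2)$. Let $\chi_n$ be the product of $\vartheta(2^{n/2}\Delta/\ell_n)$ over the increments $\Delta$ of the level-$(n+1)$ skeleton. By \eqref{eq:tail}, both $1-\chi_n$ and $D\chi_n$ vanish outside an event of probability at most $C2^ne^{-c\ell_n^2}$. Also $|D\chi_n|\le C2^{3n/2}$.

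Let $\Exp_n$ be conditional expectation given the level-$n$ skeleton $(x_j)$. It integrates the midpoints $z_j$ against the product of the bridge densities $\pi_j(z_j|x_{j-1},x_j)$. Starting from $F_L=F$, define
\[
H_n=\chi_nF_{n+1},\qquad F_n=\Exp_nH_n,\qquad\beta_n=\norm{DF_n}_{q_1}+\norm F_{q_2}.
\]
Each $F_n$ is a bounded $C^1$ function of the level-$n$ skeleton, with bounded gradient by \eqref{eq:chain} below, and $\norm{F_n}_{q_2}\le\norm F_{q_2}$.

Consider first the cutoff error $H'=F_{n+1}-H_n=(1-\chi_n)F_{n+1}$. Differentiating the density of the first step gives
\[
|\K(H')|\le\Exp|H'S_{2^{-n-1}}|+\Exp|DH'| .
\]
We apply H\"older's inequality, Lemma \ref{lem:score} and the bounds on $\chi_n$. Since $1<q_1<q_2$, every term gains a positive power of $C2^ne^{-c\ell_n^2}$, and so does $\norm{F_{n+1}D\chi_n}_{q_1}$. Thus
\begin{equation}\label{eq:cut}
|\K(F_{n+1})-\K(H_n)|\le C\eta_n\beta_{n+1},\qquad\norm{DH_n}_{q_1}\le\norm{DF_{n+1}}_{q_1}+C\eta_n\norm F_{q_2}.
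\end{equation}

Next we differentiate $F_n$. If some $|x_j-x_{j-1}|$ exceeds $4\ell_n2^{-n/2}$, then $H_n$ vanishes for all nearby skeletons. Otherwise we apply Lemma \ref{lem:bridge} on each interval of length $2^{-n}$, after rescaling, with $\eta_n$ in place of $\eta$. The function $f$ is $H_n$ integrated over the other midpoints. This gives
\begin{equation}\label{eq:chain}
\begin{gathered}
\nabla_{x_j}F_n=\Exp_n\big[\nabla_{x_j}H_n+\tfrac12\nabla_{z_j}H_n+\tfrac12\nabla_{z_{j+1}}H_n\big]+\epsilon_j,\\
\sum_j|\epsilon_j|\le C\eta_n\ell_n^5\,\Exp_n|DH_n|+C2^{3n/2}e^{-\ell_n^2}\,\Exp_n|H_n| ,
\end{gathered}
\end{equation}
where nonexistent midpoints are omitted at the two ends. Each midpoint receives total weight one. Therefore
\[
|DF_n|\le\Exp_n|DH_n|+\sum_j|\epsilon_j|,\qquad|\bar\nabla F_n-\Exp_n\bar\nabla H_n|\le\sum_j|\epsilon_j| .
\]
Moreover $F_n$ and $H_n$ have the same expectation for every starting point. With \eqref{eq:cut} we obtain
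\[
\beta_n\le(1+C\eta_n\ell_n^5)\beta_{n+1},\qquad|\K(F_{n+1})-\K(F_n)|\le C\eta_n\ell_n^5\beta_{n+1}.
\]
Since $\sum_n\eta_n\ell_n^5\le C\eta\ell^5$, it follows that $\beta_0\le C\beta_L$ and $|\K(F)-\K(F_0)|\le C\eta\ell^5\beta_L$.

Finally $F_0=f_0(X_0,X_1)$, where $f_0(x,y)=0$ for $|y-x|>4\ell$. As $\nabla_xg=-\nabla_yg$, we have
\[
\K(F_0)=\int f_0\,\nabla_x(\Gamma-g)\,dy-\int\nabla_yf_0\,(\Gamma-g)\,dy .
\]
By Lemma \ref{lem:kernel} this is at most $C\eta\ell^5\beta_0$. We have proved \eqref{eq:defective}.

It remains to remove $\norm F_{q_2}$. For the given coefficients, let $K$ be the least constant such that $|\nabla_x\Exp^{P_{s,x}}[F]|\le K\norm{DF}_q$ for all $s,x$ and all cylindrical $F$. It is finite, because the supremum in time of the derivative of the flow has bounded moments. It\^o's formula between consecutive times $t_j$ gives
\[
F-\Exp F=\int_s^{s+1}\zeta_t\cdot\sqrt a(t,X_t)\,dW_t ,
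\]
where $\zeta_t$ is the gradient of $\Exp[F|\F_t]$ in the current position $X_t$. By the Markov property and the definition of $K$, $|\zeta_t|^q\le K^q\,\Exp[|DF|^q|\F_t]$. Since $q_2<q$, BDG and Doob's weak maximal inequality give $\norm{F-\Exp F}_{q_2}\le CK\norm{DF}_q$.

Subtracting a constant from $F$ does not change $\K(F)$. So \eqref{eq:defective} yields
\[
|\K(F)|\le C\eta\ell^5(1+K)\norm{DF}_q .
\]
As $|\bar\nabla F|\le|DF|$, this implies $K\le1+C\eta\ell^5(1+K)$. Hence $K\le3$ for small $\eta$, and the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:translate}}

We may assume that $p>1$; let $q$ be the conjugate exponent. First let $(a,b)\in\A(\eta)$ and $I=[0,1]$. We follow the argument of \cite{kuwada}. Let $\nu_x$ be the law of $(X_{j/k}-x)_{1\le j\le k}$ under $P_{0,x}$. We give $(\R^d)^k$ the norm $\max_j|w_j|$, whose dual norm on gradients is $|Df|$. The functional $F=f((X_{j/k}-X_0)_j)$ has $\bar\nabla F=0$ and $|DF|\le2|Df|$. Proposition \ref{prop:gradient} therefore gives
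\[
|\nabla_x\Exp^{\nu_x}[f]|\le\varepsilon\,\Exp^{\nu_x}[|Df|^q]^{1/q},\qquad\varepsilon=C\eta\ell^5 .
\]
The density of $\nu_x$ is a $C^1$ function of $x$ with values in $L^1$. So this bound extends, by mollification, to bounded Lipschitz $f$.

For such $f$ let $f_\theta(w)=\inf_{w'}\{f(w')+\norm{w-w'}^p/(p\theta^{p-1})\}$. This function is Lipschitz in $(\theta,w)$, and $\partial_\theta f_\theta=-|Df_\theta|^q/q$ almost everywhere. Put $x_\theta=x+\theta(y-x)$ and $\phi_\theta=\Exp^{\nu_{x_\theta}}|Df_\theta|^q$. For almost every $\theta\in(0,1)$, Young's inequality gives
\[
\frac d{d\theta}\Exp^{\nu_{x_\theta}}[f_\theta]\le\varepsilon|x-y|\,\phi_\theta^{1/q}-\frac{\phi_\theta}q\le\frac{(\varepsilon|x-y|)^p}p .
\]
Integrating in $\theta$ and using Kantorovich duality, we get $\W_p(\nu_x,\nu_y)\le\varepsilon|x-y|$. Linear interpolation embeds $(\R^d)^k$ isometrically in path space, and $\W_p$ is weakly lower semicontinuous. Letting $k\to\infty$,
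\[
\W_p(\hat P_{[0,1],x},\hat P_{[0,1],y})\le C\eta\ell^5|x-y| .
\]

Now assume only \eqref{H}. Extend the coefficients constantly in time outside $[0,T]$ and mollify them, which preserves \eqref{H}. If $h=|I|$ is at most a small constant $h_0$, rescaling $I$ to $[0,1]$ gives coefficients in $\A(\Lambda h^{\alpha/2})$. The Lipschitz constant above is unchanged by rescaling, and is at most $Ch^\gamma$. The mollification is removed by weak convergence and lower semicontinuity. If $|I|>h_0$, divide $I$ into at most $T/h_0+1$ short intervals and couple the two diffusions on each in turn. Each step multiplies their $L^p$ distance by a bounded factor, which gives the theorem with a larger $C$. \qed

\end{document}
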